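\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\Sym}{\boldsymbol{Sym}}
\newcommand{\Mat}{\boldsymbol{Mat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximizing a Well-Conditioned Homogeneous Polynomial over the Unit Sphere:
Exact Relaxations of an Order Independent of the Dimension}
\author{Claude}
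\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks when semidefinite relaxation finds the maximum of a real form of even
degree $d\ge4$ over the unit sphere, that is, the leading eigenvalue of a symmetric
tensor $\A$. Suppose that the maximizer is nondegenerate and unique up to sign, and let
$\kappa$ be the ratio of $\|\A\|_F$ to the global quadratic growth constant at the
maximizer. We prove that the sum of squares relaxation of order $r\ge d/2$ is exact once
$r\ge C\kappa^3\sqrt d\log d$, with $C$ an absolute constant. The number of variables does
not enter. An order proportional to $\sqrt{\kappa d}$ can be necessary.

The bound is sublinear in $d$, so for large $d$ it reaches the lowest-order relaxation.
That relaxation is tight whenever $\kappa\le c\,d^{1/6}(\log d)^{-1/3}$, and for every
tensor its error is at most $C d^{-1/6}(\log d)^{1/3}\|\A\|_F$. Odd degrees are covered
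through the usual lift to even degree.

As a consequence, the hypothesis under which the nonconvex ADMM of Yang and Li is known
to converge globally is characterized geometrically, up to the same error. Their density
conjecture fails at each even order in dimension at least five, but it holds up to a
relative error that tends to zero as $d\to\infty$, uniformly in the dimension. Finally, if
their hypothesis holds with a fixed relative spectral gap and the penalty is small enough,
the iteration count of the ADMM is bounded independently of the dimension.
\end{abstract}

\section{Introduction}

Maximizing a form of degree $d\ge3$ over the unit sphere is a basic problem of polynomial
optimization. Its value is the leading Z-eigenvalue of the associated symmetric tensor, and
it is the core of best rank-1 approximation. The problem is NP-hard \cite{HL}.
Nevertheless, the semidefinite program (SDP) of Jiang, Ma and Zhang \cite{JMZ} and of Nie
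and Wang \cite{NW} is almost always tight in their experiments. This SDP is the lowest
member of the sum of squares (SOS) hierarchy \cite{Las,Par}. Yang and Li \cite{YL} replaced
it by a nonconvex alternating direction method of multipliers (ADMM), which needs only one
leading matrix eigenvector per iteration. They proved convergence to the global maximizer,
for a small penalty, provided that the SDP is tight and has a dual solution with a simple
leading eigenvalue.

Three kinds of general guarantees for the hierarchy are available. The first kind fixes
the dimension $n$ and lets the order $r$ grow. The error is then $O(r^{-2})$
\cite{Rez,FF}, and in fact $O(r^{-4})$, which is optimal \cite{BGH}. At nondegenerate
maximizers the convergence is finite \cite{Mar,Nie}. Quantitative results in this direction
are given in \cite{BR,BKS26,QB}; to our knowledge, all of them depend on $n$. The second
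kind is free of $n$ and measures the error in the Frobenius norm \cite{BKS14,JWX,Miy}. For
instance, the de Finetti theorem of Jeronimo, Wu and Xu \cite{JWX} gives the rate
$r^{-1/2}$ for Hermitian quartics. These bounds are approximate, and they need $r$ to be
large compared with $d$. The third kind is local: the SDP is tight for tensors that are
close enough to rank one \cite{CAPT}.

\paragraph{Motivation} None of these results says whether a well-posed instance, far from
rank one, is solved \emph{exactly} at an order that stays bounded as $n$ grows. Nor do they
say much about the order $r=d/2$, which is the one used in \cite{JMZ,NW,YL}. At that order
one might expect the worst, because for fixed $d\ge4$ and large $n$ most nonnegative forms
are not sums of squares \cite{Ble}. Three points left open in \cite{YL} belong here. Its
authors ask which tensors satisfy their hypothesis. They conjecture that these tensors are
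dense. They also observe, without proof, that on structured tensors the iteration count
hardly changes with $n$.

\paragraph{Contribution of this work} Let $f$ be the form of a tensor $\A$ of even order
$d\ge4$, with maximum $\lambda$ attained at $\vv$. Let $\gamma\ge0$ be the largest number
with
\[
\lambda-f(\x)\ \ge\ \gamma\,(1-\ip{\vv}{\x}^d)\qquad\text{for all unit vectors }\x .
\]
The main result, Theorem \ref{th:main}, states that in every dimension this inequality has
an SOS proof of order $r\ge d/2$, after $\gamma$ is decreased by
$C(\sqrt d\log d/r)^{1/3}\|\A\|_F$. It has the following consequences.
\begin{enumerate}
\item If $\gamma>0$ and $\kappa=\|\A\|_F/\gamma$, then the hierarchy is exact at order
$\max\{d/2,\lceil C\kappa^3\sqrt d\log d\rceil\}$. To our knowledge this is the first
dimension-free bound for finite convergence that applies to arbitrary well-conditioned
forms. It is new already for quartics.
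\item For every tensor, the lowest-order SDP errs by at most
$Cd^{-1/6}(\log d)^{1/3}\|\A\|_F$.
\item Up to that error, the best spectral gap of a dual solution equals $\gamma$, and every
tensor satisfies the hypothesis of \cite{YL} after a perturbation of that size (Theorem
\ref{th:hyp}).
\end{enumerate}
Theorem \ref{th:lower} gives polynomial lower bounds, whose exponents do not match the
upper bounds. Theorem \ref{th:iter} bounds the ADMM iteration count independently of $n$,
at every even order, given a dual solution with a fixed relative gap and a small penalty.
The constant $C$ is large. The statements about the lowest order are therefore asymptotic
in $d$, and they do not by themselves account for the tightness observed at $d\le6$. For
fixed $d$ we do not improve the known approximation rates.

The plan of the proof, first discarding all but a few directions and then using a
dimension-dependent bound, also appears in \cite{JWX}. The polynomial kernel that we use
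goes back to \cite{Rez,NOP,FF}. Two further ingredients are needed. One is a way to choose
the directions whose cost is only logarithmic in $d$. The other is a rounding argument that
needs no spare degree and whose error vanishes at the maximizer.

The relaxations are formulated in Sect.~\ref{sec:prob}. The main theorem and the lower
bounds are proved in Sect.~\ref{sec:main}. The ADMM is studied in Sect.~\ref{sec:admm},
and Sect.~\ref{sec:conc} lists some open questions.

\subsection{Notations and Tensor Operations}

We follow \cite{YL}. The space of real symmetric tensors of order $d$ and dimension
$n\ge2$ is $\mathbb S^{n^d}$, and $\Sym$ is the orthogonal projection onto it. The outer
and Kronecker powers of $\x$ are $\x^{\circ d}$ and $\x^{\otimes m}$. For $d=2m$,
$\Mat(\A)$ is the $n^m\times n^m$ matricization of $\A$. The Euclidean and operator norms
are written $\|\cdot\|$, and the nuclear norm $\|\cdot\|_*$. We put
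$\|\mathbf a\wedge\mathbf b\|^2=\|\mathbf a\|^2\|\mathbf b\|^2-\ip{\mathbf a}{\mathbf b}^2$.
The letters $C$ and $c$ denote positive absolute constants.

\paragraph{Gram matrices} A \emph{Gram matrix} of a form $g$ of degree $2m$ is a symmetric
matrix $M$ with $g(\x)=\ip{\x^{\otimes m}}{M\x^{\otimes m}}$. Let $s_1\ge s_2\ge\cdots$ be
the singular values of $M$, padded with zeros, and define the norm
\[
\rho_k(M):=\Big(\frac1k\sum_{i=1}^k s_i^2\Big)^{1/2}.
\]
Then $s_{k+1}\le\rho_k(M)$ and $\|M\|\le\sqrt k\,\rho_k(M)\le\|M\|_F$.

\paragraph{Splitting along a subspace} Let $V\subseteq\R^n$ be a subspace with orthogonal
projection $P$, and write $\z=P\x$ and $\y=\x-\z$. Define
$\chi_V(\x):=\bigoplus_{j=0}^{m-1}\z^{\otimes j}\otimes\x^{\otimes(m-1-j)}$, a vector of
forms of degree $m-1$. Telescoping gives
\begin{equation}\label{eq:tel}
\x^{\otimes m}-\z^{\otimes m}
=\sum_{j=0}^{m-1}\z^{\otimes j}\otimes\y\otimes\x^{\otimes(m-1-j)}
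=U_V\big(\y\otimes\chi_V(\x)\big).
\end{equation}
Here $U_V$ is a linear isometry, because the subspaces
$V^{\otimes j}\otimes V^\perp\otimes(\R^n)^{\otimes(m-1-j)}$ are mutually orthogonal.

\section{Problem Formulation}\label{sec:prob}

For $\A\in\mathbb S^{n^d}$, the problem of interest is
\begin{equation}\label{eq:prob}
\lambda=\lambda(\A):=\max\ f(\x)=\ip{\A}{\x^{\circ d}}\quad{\rm s.t.}\quad\|\x\|=1.
\end{equation}
Except in Proposition \ref{prop:odd}, we assume that $d=2m\ge4$.

Let $\Sigma_r$ be the cone of functions on the unit sphere that are sums of squares of
forms of degree $r$. A form $g$ of degree $2j\le2r$ lies in $\Sigma_r$ iff
$\|\x\|^{2r-2j}g$ is SOS. In particular, every SOS form of degree at most $2r$ lies in
$\Sigma_r$. A \emph{pseudo-expectation} of order $r$ is a linear functional $L$ on the span
of $\Sigma_r$ that is nonnegative on $\Sigma_r$ and has $L(1)=1$. The cone $\Sigma_r$ is
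closed and has $1$ in its interior. Hence $g\in\Sigma_r$ iff $L(g)\ge0$ for all such $L$.
For $r\ge m$, the relaxation of order $r$ is
\begin{equation}\label{eq:relax}
\lambda_r(\A):=\min\{a\mid a-f\in\Sigma_r\}=\max_L L(f)\ \ge\ \lambda(\A).
\end{equation}
It is \emph{exact}, or \emph{tight}, if equality holds. The moment tensor
$\X=L(\x^{\circ d})$ satisfies $\Mat(\X)\succeq0$ and $\tr\Mat(\X)=1$, so $\|\X\|_F\le1$.
For $r=m$ these two conditions describe the feasible set, and \eqref{eq:relax} is the SDP
of \cite{JMZ,NW}.

Fix a global maximizer $\vv$ of \eqref{eq:prob}, and write
\[
t:=\ip{\vv}{\x},\qquad e_\vv(\x):=\|\x\|^d-t^d,\qquad
\Pi_0:=\vv^{\otimes m}(\vv^{\otimes m})^\top .
\]
Both $e_\vv$ and $1-e_\vv$ lie in $\Sigma_m$. The \emph{margin} and the \emph{condition
number} of $\A\ne0$ are
\[
\gamma=\gamma(\A):=\max\{g\ge0\mid \lambda-f\ge g\,e_\vv\text{ on the sphere}\},
\qquad \kappa(\A):=\|\A\|_F/\gamma(\A).
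\]
On the sphere $e_\vv=\frac12\|\x^{\circ d}-\vv^{\circ d}\|_F^2$, so $\gamma$ is a quadratic
growth constant. By compactness, $\gamma>0$ iff $\pm\vv$ are the only maximizers and the
Riemannian Hessian at $\vv$ is negative definite. Taking $\x\perp\vv$ shows that
$\gamma\le2\|M\|$ for every Gram matrix $M$ of $f$.

A \emph{certificate with gap} $\beta\ge0$ is a Gram matrix $\Lambda$ of $f$ that has the
eigenpair $(\lambda,\vv^{\otimes m})$ and whose other eigenvalues are at most
$\lambda-\beta$. The hypothesis of \cite{YL} is that a certificate with positive gap exists.

\begin{proposition}\label{prop:cert}
A certificate with gap $\beta$ exists iff $\lambda-f-\beta e_\vv\in\Sigma_m$. In that case
$\beta\le\gamma$.
\end{proposition}
\begin{proof}
The substitution $S=\lambda I-\beta(I-\Pi_0)-\Lambda$ turns Gram matrices of $f$ into Gram
matrices of $\lambda\|\x\|^d-f-\beta e_\vv$. The matrix $\Lambda$ is a certificate iff
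$S\succeq0$ and $S\vv^{\otimes m}=0$. The second condition follows from the first, since
the form vanishes at $\vv$.
\end{proof}

For odd $d$ we define $\gamma$ and $\kappa$ by the same formulas. As in \cite{NW}, one then
passes to the form $x_0f(\x)$ in $n+1$ variables. This step costs at most a factor of two
in the condition number, so the results below carry over to the lifted relaxations.

\begin{proposition}\label{prop:odd}
Let $d\ge3$ be odd, let $\tilde\A$ be the tensor of $x_0f(\x)$, and put
$c_d=d^{d/2}(d+1)^{-(d+1)/2}$. Then $\lambda(\tilde\A)=c_d\lambda(\A)$,
$\gamma(\tilde\A)\ge c_d\gamma(\A)$ and $\|\tilde\A\|_F\le2c_d\|\A\|_F$.
\end{proposition}
\begin{proof}
Taking $\x=-\vv$ gives $\gamma\le\lambda$. Let $(\x,x_0)$ be a unit vector; we may assume
$x_0\ge0$. Put $\omega=(\sqrt d\,t+x_0)/\sqrt{d+1}$. The AM--GM inequality gives
$x_0\|\x\|^d\le c_d$ and $x_0t^d\le c_d\omega^{d+1}$, the latter being trivial for $t<0$.
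Therefore
\[
x_0f(\x)\le x_0\big((\lambda-\gamma)\|\x\|^d+\gamma t^d\big)
\le c_d\lambda-c_d\gamma(1-\omega^{d+1}),
\]
with equality at $(\sqrt d\,\vv,1)/\sqrt{d+1}$. Finally,
$\|\tilde\A\|_F=\|\A\|_F/\sqrt{d+1}$ and $c_d\sqrt{d+1}=(1+1/d)^{-d/2}\ge1/2$.
\end{proof}

\section{Exactness of the Relaxations}\label{sec:main}

\subsection{The main theorem}

\begin{theorem}[Dimension-free certificates]\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $d=2m\ge4$, $r\ge m$
and $\A\in\mathbb S^{n^d}$. Let $\vv$ be any global maximizer and $M$ any Gram matrix of
$f$. Then, for every integer $k\ge1$,
\begin{equation}\label{eq:main}
\lambda-f-(\gamma-\delta)\,e_\vv\in\Sigma_r,\qquad\text{where}\quad
\delta=C_0\Big(\rho_k(M)+\frac{k\sqrt d\log d}{r}\,\|M\|\Big).
\end{equation}
In particular, \eqref{eq:main} holds with $\delta=\varepsilon_{d,r}\|\A\|_F$, where
\[
\varepsilon_{d,r}:=3C_0\Big(\frac{\sqrt d\log d}{r}\Big)^{1/3}.
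\]
\end{theorem}

Two remarks come before the proof.

1. The error term $\delta e_\vv$ vanishes at $\vv$. This is why the theorem gives exactness
rather than approximation.

2. The general form of $\delta$ involves only the $k$ largest singular values of one Gram
matrix. It is therefore useful also for tensors of large Frobenius norm, as long as these
singular values decay.

\begin{corollary}\label{cor:main}
Let $d\ge4$ be even and $r\ge d/2$. The following hold in every dimension.
\begin{enumerate}
\item $\lambda_r(\A)-\lambda(\A)\le\varepsilon_{d,r}\|\A\|_F$ for every $\A$.
\item If $\gamma(\A)>0$ and $r>(3C_0\kappa(\A))^3\sqrt d\log d$, then
$\lambda_r(\A)=\lambda(\A)$, and $\vv^{\circ d}$ is the only optimal moment tensor.
\item Let $\mathcal M$ be the convex hull of $\{\x^{\circ d}\mid\|\x\|=1\}$. If
$\varepsilon_{d,r}\le1/2$, then every feasible moment tensor $\X$ of order $r$ satisfies
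\[
{\rm dist}_F(\X,\mathcal M)\le2\varepsilon_{d,r}\,(1-\|\X\|_F^2).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Write $\varepsilon=\varepsilon_{d,r}$. Applying $L$ to \eqref{eq:main} gives
\begin{equation}\label{eq:primal}
\ip{\A}{\X}-\lambda\le(\varepsilon\|\A\|_F-\gamma)\big(1-\ip{\X}{\vv^{\circ d}}\big).
\end{equation}
The last factor lies in $[0,1]$ and vanishes only for $\X=\vv^{\circ d}$. This proves items
1 and 2. For item 3, let $\X_0$ be the projection of $\X$ onto $\mathcal M$, and take
$\A=\X-\X_0$. Then $\X_0$ maximizes $\ip{\A}{\cdot}$ over $\mathcal M$, so it is an average
of tensors $\vv^{\circ d}$ with $\vv$ a global maximizer. Averaging \eqref{eq:primal}
gives
\[
\|\A\|_F^2\le\varepsilon\|\A\|_F\big(1-\ip{\X}{\X_0}\big)
\le\varepsilon\|\A\|_F\big(1-\|\X\|_F^2+\|\A\|_F\big),
\]
and the claim follows.
\end{proof}

Item 3 is a quantitative form of the fact that a feasible $\X$ whose matricization has rank
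one is a rank-1 tensor \cite{JMZ,YL}. For $r=d/2$ it concerns the whole moment matrix, not
a marginal of lower degree.

The proof of Theorem \ref{th:main} needs two elementary lemmas.

\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item Let $\x=\z+\y$ as in \eqref{eq:tel}. If a form $g(\z,s)$ on $V\times\R$ is SOS and
even in $s$, then $g(\z,\|\y\|)$ is an SOS form in $\x$.
\item A nonnegative form that is invariant under all orthogonal maps fixing $\vv$ is SOS.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g=\sum_i(p_i(\z,s^2)+s\,q_i(\z,s^2))^2$. Averaging over $\pm s$ gives
$g=\sum_i(p_i^2+s^2q_i^2)$, and we may substitute $s^2=\|\y\|^2$. For item 2, take
$V=\R\vv$. The given form equals $g(t,\|\y\|)$ for a nonnegative binary form $g$ that is
even in its second variable, and nonnegative binary forms are SOS.
\end{proof}

Put $\psi(\x):=\x^{\otimes m}-t^m\vv^{\otimes m}=(I-\Pi_0)\x^{\otimes m}$, so that
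$\|\psi\|^2=e_\vv$.

\begin{lemma}\label{lem:gram}
Let $g$ be a form with Gram matrix $M$, and let $\vv$ be a critical point of $g$ on the
sphere. Then there is a symmetric matrix $B$ with $\|B\|_F\le3\|M\|$ such that
\[
g(\x)=g(\vv)\,t^d+\ip{\psi(\x)}{(M+B)\psi(\x)}.
\]
\end{lemma}
\begin{proof}
We have $g=g(\vv)t^d+\ip{\psi}{M\psi}+2t^m\ip{M\vv^{\otimes m}}{\psi}$. Let $\T$ be the
symmetric tensor of the last term; then $\|\T\|_F\le2\|M\|$. For $S\subseteq\{1,\dots,d\}$,
let $\T_S$ be the component of $\T$ whose modes in $S$ lie in $\vv^\perp$ and whose other
modes lie in $\R\vv$. These components are orthogonal. By symmetry, $\|\T_S\|_F$ and
$\ip{\T_S}{\x^{\circ d}}$ depend only on $|S|$. The last term vanishes to second order at
$\vv$ on the sphere, so $\T_S=0$ for $|S|\le1$.

Call $S$ \emph{mixed} if it meets both $\{1,\dots,m\}$ and its complement. Among the sets
of size $j\ge2$, the fraction of mixed ones is
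$\pi_j=1-2\binom mj/\binom{2m}j\ge1-2^{1-j}\ge1/2$. Put
$B=\sum_{S\ \rm mixed}\pi_{|S|}^{-1}\Mat(\T_S)$. Then $B$ is symmetric, it represents the
same form as $\T$, and $B\vv^{\otimes m}=0$. Moreover,
$\|B\|_F^2\le2\|\T\|_F^2\le8\|M\|^2$.
\end{proof}

\subsection{Reduction to few variables}

Truncating the spectrum of $L(\x\x^\top)$ would require a subspace whose dimension grows
linearly in $d$, whereas at order $r=d/2$ we can afford only $o(\sqrt d)$ dimensions. We
instead choose directions greedily, in the spirit of weak regularity \cite{FK}. The
potential is a truncation of the series for $-\log\|\y\|^2$.

\begin{lemma}\label{lem:reduce}
Let $L$ be a pseudo-expectation of order $r\ge m$, let $\eta=L(e_\vv)$, and let $k\ge1$.
There is a subspace $V\ni\vv$ with $\dim V\le1+2k\log d$ such that
$\phi:=\x^{\otimes m}-\z^{\otimes m}$ satisfies $\|L(\phi\phi^\top)\|\le\eta/k$.
\end{lemma}
\begin{proof}
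For a subspace $V$ define
\[
\Phi(V):=\sum_{j=1}^m\frac1j\,L(1-\|\z\|^{2j})\ge0,\qquad
K_V:=L\Big(\y\y^\top\sum_{j=0}^{m-1}\|\z\|^{2j}\Big)\succeq0 .
\]
Since $t^{2j}-t^{2m}\in\Sigma_m$ for $j\le m$, we have
$\Phi(\R\vv)\le\eta\sum_{j\le m}1/j\le2\eta\log d$. For a unit vector $\uu\perp V$, the form
\[
(\|\z\|^2+\ip{\uu}{\y}^2)^j-\|\z\|^{2j}-j\|\z\|^{2j-2}\ip{\uu}{\y}^2
\]
is SOS by the binomial theorem. Hence $\Phi(V+\R\uu)\le\Phi(V)-\uu^\top K_V\uu$.

Start from $V=\R\vv$. While $\|K_V\|>\eta/k$, adjoin a leading eigenvector of $K_V$; it
lies in $V^\perp$. Each step lowers $\Phi$ by more than $\eta/k$. After at most $2k\log d$
steps, we therefore have $\|K_V\|\le\eta/k$.

Now let $\mathbf p$ be a unit vector. By \eqref{eq:tel},
$\ip{\mathbf p}{\phi}=\y^\top W\chi_V$ for a matrix $W$ with $\|W\|_F\le1$. By Lagrange's
identity, $\|W^\top\y\|^2\|\chi_V\|^2-(\y^\top W\chi_V)^2$ is an SOS form of degree $2m$.
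(This step is the reduction criterion of \cite{HH}.) On the sphere
$\|\chi_V\|^2=\sum_{j<m}\|\z\|^{2j}$, and so
\[
L(\ip{\mathbf p}{\phi}^2)\le\tr(W^\top K_VW)\le\eta/k.\qedhere
\]
\end{proof}

\subsection{Certificates in few variables}

In this subsection the ambient space is $\R^N$, with $N\ge4$ even.

\begin{proposition}\label{prop:few}
Let $\vv\in\R^N$ be a unit vector. Let $H$ be a nonnegative form of degree $2m$ with a Gram
matrix $G$ such that $G\vv^{\otimes m}=0$. Then, for every $r\ge m$,
\[
H+800\,\frac{N\sqrt m}{r}\,\|G\|\,e_\vv\in\Sigma_r .
\]
\end{proposition}

We first realize the kernel of \cite{NOP,FF} as a random rotation. Below, $d\uu$ is the
uniform probability measure on the sphere.

\begin{lemma}\label{lem:kernel}
There exist a polynomial $q$ of degree $r-1$, having the parity of $r-1$, and a random pair
$(\theta,R)\in[0,\pi/2]\times O(N)$ with the following properties.
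\begin{enumerate}
\item $R$ moves every unit vector by the angle $\theta$, the law of $R$ is invariant under
orthogonal conjugation, and $0<\E\theta^2\le16N^2/r^2$.
\item $\E F(R\x)=\int F(\uu)\,q(\ip{\x}{\uu})^2\,d\uu$ for every unit vector $\x$ and every
even continuous function $F$ on the sphere.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $\ip{\x}{\uu}$ under $d\uu$. Its orthonormal polynomials are the
Gegenbauer polynomials \cite{Sz}. They satisfy $sp_j=b_{j+1}p_{j+1}+b_jp_{j-1}$, where
\[
4b_j^2=1-\frac{(N-2)(N-4)}{(2j+N-2)(2j+N-4)} .
\]
Thus $1\ge2b_j\ge1-N^2/r^2$ for $j>r/2$. The largest zero $\zeta>0$ of $p_{r+1}$ is the
leading eigenvalue of the Jacobi matrix with indices $0,\dots,r$. The principal submatrix
with indices $\lfloor r/2\rfloor,\dots,r$ has size $l\ge r/2$. Comparing it with the
adjacency matrix of a path gives $\zeta\ge2\min_{j>r/2}b_j\cdot\cos\frac{\pi}{l+1}$. Hence
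$1-\zeta\le(N^2+2\pi^2)/r^2\le3N^2/r^2$.

Let $q$ be the multiple of $p_{r+1}(s)/(s^2-\zeta^2)$ with $\int q^2d\nu=1$. Gauss
quadrature at the zeros of $p_{r+1}$ is exact in degree $2r$, and $q$ vanishes at all nodes
except $\pm\zeta$. Therefore $\int(1-s^2)q^2d\nu=1-\zeta^2\le6N^2/r^2$. Let
$\theta=\arccos|s|$, where $s$ has the law $q^2d\nu$. The bound on $\E\theta^2$ follows from
$\theta\le\frac\pi2\sin\theta$.

Since $N$ is even, there is a skew-symmetric orthogonal matrix of size $N$. Let $J$ be a
Haar-random conjugate of it, independent of $\theta$, and put
$R=\cos\theta\,I+\sin\theta\,J$. Then $R$ is orthogonal, and $J\x$ is uniform on the unit
sphere of $\x^\perp$. Both items follow.
\end{proof}

Take $V=\R\vv$ in \eqref{eq:tel}. Write $\chi=\chi_V$ and $w=\|\chi\|^2$, and let $\y_\x$
be the component of $\x$ orthogonal to $\vv$. On the sphere,
\begin{equation}\label{eq:w}
w(\x)=\sum_{j<m}t^{2j},\qquad \|\y_\x\|^2w(\x)=e_\vv(\x),\qquad
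\frac12\le\frac{w(\x)}{\min\{m,\|\y_\x\|^{-2}\}}\le1 .
\end{equation}
The lower bound follows from $1-(1-a)^m\ge\frac12\min\{ma,1\}$ for $a\in[0,1]$.

\begin{lemma}\label{lem:point}
For unit vectors $\x$ and $\uu$ at angle $\theta$,
\[
\|\y_\x\|^2\|\chi(\x)-\chi(\uu)\|^2\le32\,m\theta^2e_\vv(\x),\qquad
w(\uu)\,\|\y_\x\wedge\y_\uu\|^2\le8\,\theta^2e_\vv(\x).
\]
\end{lemma}
\begin{proof}
Suppose first that $m\|\y_\x\|^2>1$ and $\|\y_\x\|<2\theta$. Then $e_\vv(\x)\ge1/2$, so
$\|\y_\x\|^2\le8\theta^2e_\vv(\x)$. The two claims follow from
$\|\chi(\x)-\chi(\uu)\|^2\le4m$ and $w(\uu)\|\y_\uu\|^2\le1$.

In the remaining case, \eqref{eq:w} shows that $w\le8w(\x)$ along the arc from $\x$ to
$\uu$. Indeed, either $w(\x)\ge m/2$, or $\|\y\|\ge\|\y_\x\|/2$ along the arc. The second
claim now follows from
$\|\y_\x\wedge\y_\uu\|=\|\y_\x\wedge(\y_\uu-\y_\x)\|\le\theta\|\y_\x\|$.

For the first claim, move along the arc with unit speed. Then $|\dot t|\le\|\y\|$, and the
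derivative of $\x^{\otimes i}$ has squared norm $i$ and is orthogonal to $\x^{\otimes i}$.
Since $\sum_{1\le j<m}jt^{2j-2}\le w^2$, we get
\[
\|\dot\chi\|^2\le mw+\|\y\|^2\sum_{1\le j<m}j^2t^{2j-2}\le mw+m\|\y\|^2w^2\le2mw .
\]
Thus $\|\chi(\x)-\chi(\uu)\|^2\le16m\theta^2w(\x)$, which suffices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:few}]
We may assume that $\|G\|=1$. Put $\sigma=(m\E\theta^2)^{1/2}\le4N\sqrt m/r$. We show that
$H+200\sigma e_\vv\in\Sigma_r$. Since $G+I-\Pi_0\succeq0$, the form $H+e_\vv$ is SOS, and
we may assume that $\sigma\le1$. Let $\hat G=U_V^\top GU_V$, and for $\xi\perp\vv$ define
\[
h(\xi,\x):=\ip{\xi\otimes\chi(\x)}{\hat G(\xi\otimes\chi(\x))},\qquad
\tilde H(\x):=\E\,h(\y_\x,R\x).
\]
By \eqref{eq:tel}, $H(\x)=h(\y_\x,\x)$. We compare $H$ with $\tilde H$, and $\tilde H$ with
zero. Both error terms will be invariant under the stabilizer of $\vv$, so that it is
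enough to bound them pointwise.

\emph{Step 1: $H$ is close to $\tilde H$.} Put
$\mathbf a_\pm=\y_\x\otimes(\chi(\x)\pm\chi(R\x))$; these are vectors of forms of degree
$m$. Then $H(\x)-h(\y_\x,R\x)=\ip{\mathbf a_-}{\hat G\mathbf a_+}$. Since $\|\hat G\|\le1$,
this becomes a nonnegative quadratic form in $(\mathbf a_-,\mathbf a_+)$ after adding
$\frac12(\sigma^{-1}\|\mathbf a_-\|^2+\sigma\|\mathbf a_+\|^2)$. Hence
\begin{equation}\label{eq:s1}
H-\tilde H+g_1\in\Sigma_m,\qquad
g_1:=\tfrac12\E\big(\sigma^{-1}\|\mathbf a_-\|^2+\sigma\|\mathbf a_+\|^2\big).
\end{equation}
On the sphere, Lemma \ref{lem:point} gives $\E\|\mathbf a_-\|^2\le32\sigma^2e_\vv$. Also
$\|\mathbf a_+\|^2\le8e_\vv+2\|\mathbf a_-\|^2$. Thus $g_1\le52\sigma e_\vv$.

\emph{Step 2: $h$ is almost nonnegative.} We claim that for all unit vectors $\uu$ and all
$\xi\perp\vv$,
\begin{equation}\label{eq:hb}
h(\xi,\uu)+b(\xi,\uu)\ge0,\qquad
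b(\xi,\uu):=2w(\uu)\Big(\sigma\|\xi\|^2+\frac m\sigma\|\xi\wedge\y_\uu\|^2\Big).
\end{equation}
We may assume that $\|\xi\|=1$ and $\ip{\xi}{\y_\uu}\ge0$ and, by continuity, that
$\y_\uu\neq0$. Let $\uu'=\ip{\vv}{\uu}\vv+\|\y_\uu\|\xi$. Then
$h(\xi,\uu')=H(\uu')/\|\y_\uu\|^2\ge0$ and $\|\uu-\uu'\|^2\le2\|\xi\wedge\y_\uu\|^2$. The
unit vectors $\uu$ and $\uu'$ have the same component along $\vv$. Hence $w(\uu')=w(\uu)$
and $\|\chi(\uu)-\chi(\uu')\|^2\le m\,w(\uu)\|\uu-\uu'\|^2$. It follows that
\[
|h(\xi,\uu)-h(\xi,\uu')|\le2w(\uu)\sqrt{2m}\,\|\xi\wedge\y_\uu\|\le b(\xi,\uu),
\]
which proves \eqref{eq:hb}.

\emph{Step 3: $\tilde H$ is almost SOS.} Both $h(\xi,\uu)$ and $b(\xi,\uu)$ are even in
$\uu$. Put $g_2(\x):=\int b(\y_\x,\uu)\,q(\ip{\x}{\uu})^2d\uu$. By Lemma \ref{lem:kernel},
on the sphere
\[
\tilde H(\x)+g_2(\x)=\int(h+b)(\y_\x,\uu)\,q(\ip{\x}{\uu})^2\,d\uu .
\]
For fixed $\uu$, the first factor of the integrand is a nonnegative quadratic form in $\x$,
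by \eqref{eq:hb}. By the parity of $q$, the second factor agrees on the sphere with the
square of a form of degree $r-1$. Hence
\begin{equation}\label{eq:s3}
\tilde H+g_2\in\Sigma_r .
\end{equation}
Moreover, $g_2(\x)=\E\,b(\y_\x,R\x)$. By Lemma \ref{lem:point} and
$w(\uu)\le2w(\x)+2\|\chi(\x)-\chi(\uu)\|^2$, we obtain
\[
g_2\le\big(2\sigma(2+64\sigma^2)+16\sigma\big)e_\vv\le148\sigma e_\vv .
\]

\emph{Step 4: conclusion.} The function $200\sigma e_\vv-g_1-g_2$ is nonnegative on the
sphere, and it is the restriction of a form of degree $2r$. It is invariant under the
orthogonal maps fixing $\vv$, because $d\uu$ is invariant and the law of $R$ is invariant
under conjugation. By Lemma \ref{lem:sub} it lies in $\Sigma_r$. Adding it to
\eqref{eq:s1} and \eqref{eq:s3} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

It suffices to prove \eqref{eq:main} with $\gamma$ replaced by $0$. Indeed, $\vv$ is also a
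global maximizer for $\A-\gamma\vv^{\circ d}$, with value $\lambda-\gamma$ and Gram matrix
$M-\gamma\Pi_0$. Since $\gamma\le2\|M\|$, passing to this matrix increases $\|M\|$ and
$\rho_k(M)$ by a factor of at most $3$.

Write $\rho=\rho_k(M)$ and $H(\x)=\lambda\|\x\|^d-f(\x)\ge0$. By Lemma \ref{lem:gram},
\begin{equation}\label{eq:H}
H=\ip{\psi}{(\lambda I-M-B)\psi},\qquad\|B\|_F\le3\|M\|\le3\sqrt k\,\rho .
\end{equation}
Thus $H$ has the Gram matrix $G=(I-\Pi_0)(\lambda I-M-B)(I-\Pi_0)$, which satisfies
$G\vv^{\otimes m}=0$ and $\|G\|\le5\|M\|$.

Fix a pseudo-expectation $L$ of order $r$, and let $\eta=L(e_\vv)$. If $n<k$, take
$V=\R^n$. Otherwise take $V$ from Lemma \ref{lem:reduce}. We first show that
\begin{equation}\label{eq:trunc}
L(H(\x))\ge L(H(\z))-11\rho\,\eta .
\end{equation}
Only the case $n\ge k$ needs proof. Let $\Pi=P^{\otimes m}$. Since $\vv\in V$, we have
$\psi(\z)=\Pi\psi(\x)$ and $\phi=(I-\Pi)\psi$. Factor $L(\psi\psi^\top)=FF^\top$. Then
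$\|F\|_F^2=\eta$, and Lemma \ref{lem:reduce} gives $\|(I-\Pi)F\|^2\le\eta/k$. The matrix
\[
Y:=FF^\top-\Pi FF^\top\Pi=(I-\Pi)FF^\top+\Pi FF^\top(I-\Pi)
\]
therefore satisfies $\|Y\|_F\le2\eta/\sqrt k$, $\|Y\|_*\le2\eta$ and $0\le\tr Y\le\eta$. By
\eqref{eq:H},
\[
L(H(\x))-L(H(\z))=\lambda\tr Y-\ip MY-\ip BY .
\]
Split $M$ into its best rank-$k$ approximation, which has Frobenius norm $\sqrt k\rho$, and
a remainder of operator norm at most $\rho$. This gives $|\ip MY|\le4\rho\eta$. Next,
$|\ip BY|\le6\rho\eta$. Finally, $\lambda\ge-\rho$. To see this, take orthonormal vectors
$\uu_1,\dots,\uu_k\in\R^n$ and use Ky Fan's inequality:
$-k\lambda\le\sum_i|\ip{\uu_i^{\otimes m}}{M\uu_i^{\otimes m}}|\le\sum_{i\le k}s_i\le k\rho$.
These three bounds prove \eqref{eq:trunc}.

Choose an even $N\ge4$ with $\dim V<N\le\dim V+3$; then $N\le5k\log d$. Regard $H(\z)$ as a
nonnegative form on $V\times\R^{N-\dim V}$. It has a Gram matrix of norm at most $\|G\|$
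that annihilates $\vv^{\otimes m}$. Apply Proposition \ref{prop:few}, and set all but one
of the extra variables to zero. With $\delta'=4000N\sqrt m\,\|M\|/r$, we find that
\[
(\|\z\|^2+s^2)^{r-m}\Big(H(\z)+\delta'\big((\|\z\|^2+s^2)^m-t^d\big)\Big)
\]
is SOS. By Lemma \ref{lem:sub}, $H(\z)+\delta'e_\vv(\x)\in\Sigma_r$. Together with
\eqref{eq:trunc}, this gives
\[
L(H)\ge-\Big(11\rho+C\,\frac{k\sqrt d\log d}{r}\,\|M\|\Big)L(e_\vv).
\]
The coefficient does not depend on $L$, so \eqref{eq:main} follows.

For the last assertion, take $M=\Mat(\A)$ and $k=\lceil a^{-2/3}\rceil$, where
$a=\sqrt d\log d/r$. Since $r\ge d/2$, we have $a<2$, and hence
$k^{-1/2}+ka\le3a^{1/3}$. The proof is complete. \qed

\subsection{Lower bounds}

Let $Q$ be a nonnegative quartic in four variables that is not SOS \cite{CL}. Adding a
dummy variable to $Q$ is known to produce instances with error of order $r^{-4}$, and
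perturbations of them have arbitrarily large order of exactness; see \cite{BGH,BKS26}. We
use the same idea and keep track of $d$ and $\kappa$.

\begin{theorem}\label{th:lower}
Let $d\ge4$ be even and $n\ge5$. There is a tensor $\A\in\mathbb S^{n^d}$ with
$\|\A\|_F=1$ and a maximizer $\vv$ such that, for all $r\ge d/2$,
\[
\lambda_r(\A)-\lambda(\A)\ge\frac{c\,d^2}{r^4},\qquad\text{and}\qquad
\lambda-f+\tau e_\vv\notin\Sigma_r\quad\text{whenever }\tau\le\frac{c\,d}{r^2}.
\]
In particular, for each $r\ge d/2$ there is a tensor with $\kappa\le Cr^2/d$ for which the
relaxation of order $r$ is not exact.
\end{theorem}
\begin{proof}
It suffices to take $n=5$, since further variables can be set to zero. Scale $Q$ so that
its tensor has norm one; then $0\le Q(\y)\le\|\y\|^4$. Write $\x=(t,\y)$ and put
\[
f=-\omega\,t^{d-4}Q(\y),\qquad\omega=\tbinom d4^{1/2}\ge d^2/16 .
\]
Then $\|\A\|_F=1$, $\lambda=0$, and $\vv=(1,\mathbf 0)$ is a maximizer. Suppose that
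$a+\tau e_\vv-f=\|p\|^2$ on the sphere, where $a,\tau\ge0$ and $p$ is a vector of forms of
degree $r$. Put $\alpha=ar^4/\omega$ and $\beta=\tau dr^2/\omega$. Both displayed claims
follow once we show that $\alpha+\beta$ is bounded below by an absolute constant. We may
assume that $\alpha+\beta\le1$.

For $\xi\in\R^4$, define the real analytic map
\[
F(\xi):=r^2\omega^{-1/2}\,p\Big(\cos\tfrac{\|\xi\|}r,\ \tfrac{\xi}{\|\xi\|}\sin\tfrac{\|\xi\|}r\Big).
\]
Then $\|F(\xi)\|^2\le\alpha+\beta\|\xi\|^2/2+\|\xi\|^4\le(1+\|\xi\|^2)^2$. For a unit vector
$\xi$, the function $s\mapsto F(s\xi)(\sin s/s)^2$ is entire of exponential type at most
$3$, and it is bounded by $2$ on the real line. By Bernstein's inequality \cite{Boas}, its
$j$-th derivative is bounded by $2\cdot3^j$. Hence the homogeneous Taylor terms
$F_0,\dots,F_4$ of $F$ at the origin are bounded by an absolute constant on the unit
sphere. Comparing the terms of degree $0$, $2$ and $4$ in $\|F\|^2$ gives
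\begin{gather*}
\|F_0\|^2=\alpha,\qquad\|F_1\|^2+2\ip{F_0}{F_2}=\tfrac\beta2\|\xi\|^2,\\
\|F_2\|^2+2\ip{F_1}{F_3}+2\ip{F_0}{F_4}=Q(\xi)-\beta\,\tfrac{3d-2}{24r^2}\,\|\xi\|^4 .
\end{gather*}
Thus $\big|Q-\|F_2\|^2\big|\le C(\alpha+\beta)^{1/4}$ on the unit sphere. The cone of SOS
quartics is closed and does not contain $Q$, so $\alpha+\beta\ge c$.

For the last assertion, consider $\A+\tau\vv^{\circ d}$ with $\tau=cd/r^2$. It has margin
at least $\tau$ and norm at most $1+\tau$. Its relaxation is exact only if
$\tau e_\vv-f\in\Sigma_r$, which has been excluded.
\end{proof}

\section{Nonconvex ADMM and Its Convergence}\label{sec:admm}

In this section tensors of order $d=2m$ are identified with their matricizations. Let
$\mathcal R=\{\mathbf p\mathbf p^\top\mid\mathbf p\in\R^{n^m},\ \|\mathbf p\|=1\}$. Started
from $\Y^0=0$ and $\Lambda^0=\A$, the method of \cite{YL} with penalty $\tau>0$ reads
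\begin{equation}\label{eq:admm}
\begin{gathered}
\X^{i+1}\in\arg\max_{\X\in\mathcal R}\ip{\Lambda^i+\tau\Y^i}{\X},\qquad
\Y^{i+1}=\Sym(\X^{i+1}),\\
\Lambda^{i+1}=\Lambda^i-\tau(\X^{i+1}-\Y^{i+1}).
\end{gathered}
\end{equation}
Every $\Lambda^i$ is a Gram matrix of $f$. Call a unit vector $\uu$ \emph{stationary} if
$\uu^{\otimes m}$ is a leading eigenvector of $\Lambda+\tau\uu^{\circ d}$ for some Gram
matrix $\Lambda$ of $f$. These vectors correspond to the fixed points of \eqref{eq:admm}.

The next lemma is the convergence argument of \cite[Theorem 3.3]{YL}, with the constants
made explicit.

\begin{lemma}\label{lem:descent}
If $\Lambda^*$ is a certificate with gap $\beta$ and $0<\tau<\beta$, then
\[
\sum_{i\ge1}\|\X^i-\vv^{\circ d}\|_F^2\le\frac{\|\A-\Lambda^*\|_F^2+\tau^2}{\tau(\beta-\tau)} .
\]
\end{lemma}
\begin{proof}
Put $E^i=\X^i-\vv^{\circ d}$, $D^i=\Y^i-\vv^{\circ d}$ and $Z^i=(\Lambda^i-\Lambda^*)/\tau$.
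Each $Z^i$ is orthogonal to $\mathbb S^{n^d}$, and $D^{i+1}=\Sym(E^{i+1})$. The gap
condition gives
$\ip{\Lambda^*+\tau\vv^{\circ d}}{E^{i+1}}\le-\frac{\beta+\tau}2\|E^{i+1}\|_F^2$. The
optimality of $\X^{i+1}$ then yields
$2\ip{Z^i+D^i}{E^{i+1}}\ge(1+\beta/\tau)\|E^{i+1}\|_F^2$. Since
$Z^{i+1}=Z^i-(E^{i+1}-D^{i+1})$, we obtain
\begin{align*}
\|Z^{i+1}\|_F^2+\|D^{i+1}\|_F^2&=\|Z^i\|_F^2-2\ip{Z^i}{E^{i+1}}+\|E^{i+1}\|_F^2\\
&\le\|Z^i\|_F^2+\|D^i\|_F^2-(\beta/\tau-1)\|E^{i+1}\|_F^2 .
\end{align*}
Summing over $i\ge0$ proves the claim.
\end{proof}

\subsection{The hypothesis on the dual variable}

Put $\varepsilon_d:=\varepsilon_{d,d/2}=O\big(d^{-1/6}(\log d)^{1/3}\big)$.

\begin{theorem}\label{th:hyp}
Let $d\ge4$ be even, let $\A\in\mathbb S^{n^d}$ with $\|\A\|_F=1$, and let $\vv$ be a
global maximizer.
\begin{enumerate}
\item Every certificate has gap at most $\gamma$. If $\gamma>\varepsilon_d$, then there is
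a certificate with gap $\gamma-\varepsilon_d$, and $\X^i\to\vv^{\circ d}$ for every penalty
$0<\tau<\gamma-\varepsilon_d$.
\item For every $\tau>\varepsilon_d$, the tensor $\A+\tau\vv^{\circ d}$ has a certificate
with positive gap. On the other hand, if $n\ge5$, then some tensor of norm one is at
distance at least $c/d^2$ from all tensors whose lowest-order relaxation is tight.
\item If $\tau\ge\varepsilon_d$, then $\vv$ is stationary. For every $\tau>0$, each
stationary $\uu$ satisfies $f(\uu)\ge\lambda-\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Theorem \ref{th:main}, Proposition \ref{prop:cert} and Lemma
\ref{lem:descent}.

For $\tau\ge\varepsilon_d$, Theorem \ref{th:main} shows that
$(\lambda+\tau)-(f+\tau t^d)-(\tau-\varepsilon_d)e_\vv\in\Sigma_m$. By Proposition
\ref{prop:cert}, $\A+\tau\vv^{\circ d}$ has a certificate with gap $\tau-\varepsilon_d$.
This proves the first claim of item 2. Subtracting $\tau\vv^{\circ d}$ from this
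certificate proves the first claim of item 3.

The function $\lambda_m-\lambda$ is $2$-Lipschitz in the Frobenius norm, so the second
claim of item 2 follows from Theorem \ref{th:lower}. Finally, if $\uu$ is stationary, then
testing with $\vv^{\otimes m}$ gives $f(\uu)+\tau\ge\lambda+\tau\ip{\uu}{\vv}^d\ge\lambda$.
\end{proof}

Item 1 answers the first question in the conclusion of \cite{YL} up to the error
$\varepsilon_d$. Item 2 concerns the density conjecture of \cite{YL}. Its failure at a
fixed order already follows from the existence of nonnegative forms that are not SOS. What
is new is that the largest relative distance to the conjecturally dense set, over all
dimensions, lies between $c/d^2$ and $\varepsilon_d$.

\subsection{The number of iterations}

The norm of a certificate enters Lemma \ref{lem:descent}, and it may grow with $n$. We now
show that a certificate of bounded norm can always be chosen, at the price of half of the
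gap. No largeness of $d$ is needed.

\begin{theorem}[Iteration count independent of the dimension]\label{th:iter}
For every even $d\ge4$ and every $\beta>0$ there is a number $K(d,\beta)$ with the
following property. Let $n$ be arbitrary, and let $\A\in\mathbb S^{n^d}$ have norm one and
a certificate with gap $\beta$. If $0<\tau\le\beta/4$, then
\[
\sum_{i\ge1}\|\X^i-\vv^{\circ d}\|_F^2\le K(d,\beta)/\tau .
\]
Thus at most $K(d,\beta)/(\tau\epsilon^2)$ iterates of \eqref{eq:admm} are farther than
$\epsilon$ from $\vv^{\circ d}$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:descent}, it suffices to find a certificate with gap $\beta/2$ whose
Frobenius norm is bounded in terms of $d$ and $\beta$. Let $k=\lceil(18d/\beta)^6\rceil$
and $\mu=k^{-1/2}$. Let $V$ be spanned by $\vv$ and the $k$ leading left singular vectors
of the $n\times n^{d-1}$ unfolding $A_{(1)}$ of $\A$; if $k\ge n$, let $V=\R^n$. Then
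$\|(I-P)A_{(1)}\|\le\mu$. We construct Gram matrices of $f-f\circ P$ and of $f\circ P$
separately.

Telescoping writes $\A-P^{\otimes d}\A$ as a sum of $d$ tensors of norm at most one, in
each of which $I-P$ acts on one mode. Let $\T$ be one of them. Permuting modes does not
change its form, so we may assume that its first unfolding has norm at most $\mu$. Take a
singular value decomposition $\Mat(\T)=\sum_js_j\mathbf a_j\mathbf b_j^\top$. The terms
with $s_j\le\mu^{1/3}$ add up to a matrix of norm at most $\mu^{1/3}$. There are at most
$\mu^{-2/3}$ other terms. For each of them, the vector
$s_j\mathbf a_j=\Mat(\T)\mathbf b_j$, reshaped as an $n\times n^{m-1}$ matrix, has operator
norm at most $\mu$. Exchanging modes $1$ and $m+1$ turns $s_j\mathbf a_j\mathbf b_j^\top$,
up to reordering, into the Kronecker product of the transpose of this matrix with the
reshaped $\mathbf b_j$. This product has norm at most $\mu$.

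Summing all terms and taking the symmetric part, we obtain a Gram matrix $M$ of
$f-f\circ P$ with $\|M\|\le2d\mu^{1/3}$ and $\|M\|_F\le2d$. This form has a critical point
at $\vv$, with value zero. By Lemma \ref{lem:gram} it therefore has a Gram matrix $M'$ with
\[
M'\vv^{\otimes m}=0,\qquad\|M'\|\le8d\mu^{1/3},\qquad\|M'\|_F\le8d .
\]

By Proposition \ref{prop:cert}, the restriction of $\lambda\|\x\|^d-f-\beta e_\vv$ to $V$
is SOS. Let $S\succeq0$ be a Gram matrix of it that is supported on the symmetric tensors
over $V$. The average of this form over the unit sphere of $V$ is at most $2$, and the
average of $\x^{\otimes m}(\x^{\otimes m})^\top$ is positive definite on those tensors.
Hence $\tr S$ is bounded in terms of $d$ and $k$. With $\Pi=P^{\otimes m}$, the matrix
\[
\Lambda_V:=\lambda\Pi-\beta(\Pi-\Pi_0)-S
\]
is a Gram matrix of $f\circ P$ with the eigenpair $(\lambda,\vv^{\otimes m})$. Its other
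eigenvalues on the range of $\Pi$ are at most $\lambda-\beta$. If $V\ne\R^n$, it also has
the eigenvalue $0$. In that case a unit vector $\x\perp V$ gives
$\lambda-\beta\ge f(\x)\ge-\mu$.

Therefore $\Lambda_V+M'$ is a certificate with gap
$\beta-\mu-8d\mu^{1/3}\ge\beta-9dk^{-1/6}\ge\beta/2$. Its Frobenius norm is bounded in
terms of $d$ and $\beta$, as required.
\end{proof}

By Theorem \ref{th:hyp}, Theorem \ref{th:iter} applies with $\beta=\gamma/2$ to every
tensor of norm one whose margin is at least $2\varepsilon_d$.

\section{Concluding Remarks}\label{sec:conc}

For maximizing a form with a unique nondegenerate maximizer over the unit sphere, the order
at which the SOS hierarchy becomes exact is controlled by the degree and one condition
number, whatever the number of variables. The dependence on the degree is sublinear. Hence
the lowest-order SDP, and the nonconvex ADMM with a small penalty, solve the problem
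globally once the degree is large compared with the condition number. The following
questions are not settled here.

1) The order needed in the worst case lies between $c\sqrt{\kappa d}$ and
$C\kappa^3\sqrt d\log d$, apart from the trivial requirement $r\ge d/2$. What is the correct
power of $\kappa$, and is the logarithm needed?

2) Can the constants be reduced enough to explain the tightness observed for $d=4$ and
$d=6$?

3) Is there a similar dimension-free bound when there are several nondegenerate maximizers?

4) For $\tau\ge\varepsilon_d\|\A\|_F$, stationary points of \eqref{eq:admm} exist and are
$\tau$-optimal. Does the iteration converge to one of them when $\tau$ exceeds the gap?

\begin{thebibliography}{99}
\small
\bibitem{BR} F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for
trigonometric polynomials. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{BKS26} L. Baldi, K. Kozhasov and L. Slot. Positive polynomials on the sphere:
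average-case degree bounds for sum-of-squares representations. arXiv:2612.39852.
\bibitem{BKS14} B. Barak, J. Kelner and D. Steurer. Rounding sum-of-squares relaxations.
In \emph{Proc. STOC}, 2014.
\bibitem{Ble} G. Blekherman. There are significantly more nonnegative polynomials than sums
of squares. \emph{Israel J. Math.}, 153, 2006.
\bibitem{BGH} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron,
L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares
representations. arXiv:2610.24638.
\bibitem{Boas} R. P. Boas. \emph{Entire Functions}, Chapter 11. Academic Press, 1954.
\bibitem{CL} M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms.
\emph{Math. Ann.}, 231, 1977.
\bibitem{CAPT} D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas. On the local
stability of semidefinite relaxations. \emph{Math. Program.}, 193, 2022.
\bibitem{FF} K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and
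applications in quantum information theory. \emph{Math. Program.}, 190, 2021.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications.
\emph{Combinatorica}, 19, 1999.
\bibitem{HL} C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM},
60, 2013.
\bibitem{HH} M. Horodecki and P. Horodecki. Reduction criterion of separability and limits
for a class of distillation protocols. \emph{Phys. Rev. A}, 59, 1999.
\bibitem{JWX} F. G. Jeronimo, P. Wu and H. Xu. Optimal quantum de Finetti theorems via
argmax rounding. arXiv:2608.02590.
\bibitem{JMZ} B. Jiang, S. Ma and S. Zhang. Tensor principal component analysis via convex
optimization. \emph{Math. Program.}, 150, 2015.
\bibitem{Las} J. B. Lasserre. Global optimization with polynomials and the problem of
moments. \emph{SIAM J. Optim.}, 11, 2001.
\bibitem{Mar} M. Marshall. Representations of non-negative polynomials, degree bounds and
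applications to optimization. \emph{Canad. J. Math.}, 61, 2009.
\bibitem{Miy} M. Miyamoto. Near-optimal gap amplification for nonnegative unentangled
quantum proofs. arXiv:2608.07986.
\bibitem{NOP} M. Navascu\'es, M. Owari and M. B. Plenio. Power of symmetric extensions for
entanglement detection. \emph{Phys. Rev. A}, 80, 2009.
\bibitem{Nie} J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy.
\emph{Math. Program.}, 146, 2014.
\bibitem{NW} J. Nie and L. Wang. Semidefinite relaxations for best rank-1 tensor
approximations. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.
\bibitem{Par} P. A. Parrilo. Semidefinite programming relaxations for semialgebraic
problems. \emph{Math. Program.}, 96, 2003.
\bibitem{QB} \emph{Quantitative bounds on the exact relaxation order of the Sum-of-Squares
hierarchy}. arXiv:2612.20930.
\bibitem{Rez} B. Reznick. Uniform denominators in Hilbert's seventeenth problem.
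\emph{Math. Z.}, 220, 1995.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society,
4th edition, 1975.
\bibitem{YL} Y. Yang and G. Li. Efficiently maximizing a homogeneous polynomial over unit
sphere without convex relaxation. arXiv preprint, September 2019.
\end{thebibliography}

\end{document}
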